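# Learning OR$^*$ Bids with OR$^*$ Hypotheses Is Exponentially Harder than Eliciting Them

Claude

*Autonomous unpublished manuscript*

### Abstract

Lahaie and Parkes turned exact learning algorithms into elicitation algorithms for combinatorial auctions. They asked whether the OR$^*$ bidding language can be efficiently learned, and whether elicitation is ever easier than learning. We settle both questions for learners whose hypotheses are OR$^*$ bids. With $m$ goods, such a learner needs $2^{\Omega(m)}$ membership and equivalence queries or hypotheses of size $2^{\Omega(m)}$, even when the target has $O(m^3)$ atomic bids on at most three goods each. The bound is unconditional, allows randomization, and is optimal up to the constant in the exponent. For plain OR bids with $m$ atomic bids we prove a bound of $2^{\Omega(\sqrt{m\log m})}$ and nearly match it. Learning OR$^*$ bids to within any constant factor also has superpolynomial cost. In contrast, an auctioneer with unlimited computation can find an optimal allocation and Vickrey payments for arbitrary OR$^*$ bids with polynomial communication, using value queries and demand queries whose prices are themselves OR$^*$ bids.

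## 1 Introduction

A bidder in a combinatorial auction may have a short description of its valuation without being able or willing to hand it over. The auctioneer must then work with queries. Lahaie and Parkes [14] showed that any algorithm that learns a bidding language from membership and equivalence queries yields an auction that finds an optimal allocation from value and demand queries. They applied this reduction to polynomials, XOR bids and threshold functions.

The natural next candidate is OR$^*$, which simulates every combination of OR and XOR without increasing the number of atomic bids [16]. Lahaie and Parkes asked whether it can be efficiently learned. They also asked whether their reduction ever loses anything, that is, whether some class is easier to elicit than to learn. There is reason to hope for a learning algorithm: an OR$^*$ bid that takes only the values 0 and 1 is just a monotone DNF formula, and these are efficiently learnable [1].

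We show that no efficient learner with OR$^*$ hypotheses exists. Call the *cost* of such a learner the larger of its number of queries and the size of its largest hypothesis. Computation is free, and hypotheses may be far larger than the target.

- Learning OR$^*$ bids with $O(m^3)$ atomic bids, each on at most three goods, has cost $2^{\Theta(m)}$ (Theorem 3). Querying every bundle is therefore optimal up to a polynomial.
- Learning OR bids with $m$ atomic bids has cost between $2^{\Omega(\sqrt{m\log m})}$ and $2^{O(\sqrt m\log m)}$ (Theorems 1 and 2). The lower bound extends to OR-of-XOR and XOR-of-OR, which contain OR.
- Learning polynomial-size OR$^*$ bids to within any fixed factor has cost $m^{\Omega(\log\log m)}$ (Theorem 4).

We then show that OR$^*$ bids can be elicited with polynomial communication, Vickrey payments included, while quoting only OR$^*$ prices (Theorem 5). As in the definition of efficient elicitation in [14], the auctioneer's running time is not bounded. So when hypotheses and prices are held to the same language, learning can be exponentially more expensive than elicitation.

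The lower bounds do not come from the NP-hardness of evaluating OR$^*$ bids, since the targets in Theorem 3 are easy to evaluate. They do depend on the hypothesis language, and this is unavoidable: in Section 5 we show that polynomial cost becomes possible once a hypothesis may be a minimum of OR$^*$ bids.

**Related work.** The closest work is by Lahaie, Constantin and Parkes [13], who learn *atomic* languages, including OR and XOR, from value and demand queries. Theorem 1 shows that equivalence queries with OR$^*$ hypotheses cannot replace their demand queries. Blum et al. [5] separate elicitation from learning when only value queries are available, and prove lower bounds for demand queries with linear prices. Blumrosen and Nisan [6] study how the representation of bundle prices limits demand queries. Balcan et al. [4] give bounds for approximately learning valuations from samples or value queries. We know of no earlier unconditional superpolynomial bound for OR or OR$^*$ bids that allows both membership and equivalence queries.

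Our adversary argument is a probabilistic form of the certificate method of Hellerstein et al. [12] and Hegedüs [10], which follows Angluin's approximate fingerprints [2]. Arias et al. [3] applied that method to renamable Horn formulas. Hiding a random structure beneath a known valuation is also common in value-query lower bounds [9]. Our contribution lies in the constructions. For comparison, DNF formulas can be learned with DNF hypotheses in time $2^{\tilde O(\sqrt m)}$ [11], which Theorem 3 rules out for OR$^*$. Our elicitation algorithm builds on the halving algorithm [1, 15] and on the technique of Bshouty et al. [7] for combining sampled hypotheses.

## 2 The Models

### 2.1 Bidding Languages

Let $M$ be a set of $m$ goods. An *OR$^*$ bid* is a list of *atoms* together with a *conflict graph* on them. Each atom consists of a nonempty bundle and a nonnegative real weight. Atoms with intersecting bundles always conflict. A *packing in $S$* is a set of pairwise non-conflicting atoms whose bundles lie in $S$, and the value of $S$ is the largest total weight of such a packing. The *size* of a bid is its number of atoms.

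This is equivalent to the usual definition of normalized bids with dummy goods [8, 16]: use one dummy good for each conflict. Dummy goods are not counted as part of a bundle. In an *OR bid* only intersecting atoms conflict, and in an *XOR bid* all atoms conflict.

The pointwise maximum of several OR$^*$ bids is an OR$^*$ bid whose size is the sum of their sizes. To form it, let atoms from different bids conflict.

### 2.2 Query Learning

A learner has access to an unknown target $v$. A *membership query* on $S$ returns $v(S)$. For $\alpha\ge1$, say that $h$ *$\alpha$-approximates* $v$ if $h(S)\le v(S)\le\alpha h(S)$ for all $S$. An *equivalence query* presents an OR$^*$ bid $h$. The reply is YES if $h$ $\alpha$-approximates $v$, and otherwise a bundle on which the condition fails. Exact learning is the case $\alpha=1$.

**Definition 1** *A possibly randomized algorithm **$\alpha$-learns a class with cost $q$** if the following holds for every target in the class and every valid choice of counterexamples. With probability at least $1/2$, it outputs an OR$^*$ bid that $\alpha$-approximates the target, makes at most $q$ queries, and uses no hypothesis (including its output) of size greater than $q$.*

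An efficient learner in the sense of [14] runs in polynomial time. If its hypotheses are OR$^*$ bids, it therefore has polynomial cost.

### 2.3 Preference Elicitation

There are $n$ agents with valuations $v_1,\dots,v_n$ and quasi-linear utilities. An allocation gives them disjoint bundles, and it is *optimal* if it maximizes their total value. A *value query* is a membership query to one agent.

A *demand query* $(p,S)$ presents bundle prices $p$ and a bundle $S$. The agent answers YES if $S$ maximizes $v_i-p$, and otherwise names any strictly better bundle. We use only queries $(p,\emptyset)$ in which $p$ is an OR$^*$ bid. The answer is then YES if $v_i\le p$ everywhere, and otherwise a bundle $S$ with $v_i(S)>p(S)$.

Following [14], elicitation is *efficient* if it finds an optimal allocation with communication polynomial in $m$ and the total size of the valuations.

## 3 From Succinctness to Query Lower Bounds

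Each lower bound uses a function $f$ that has no small OR$^*$ representation, but that on any one bundle almost surely agrees with a random small bid. The oracle can then answer as if the target were $f$.

**Lemma 1** *Let $f:2^M\to\mathbb R_+$, and let $v$ be a random member of a class $\mathcal C$ with $\Pr[v(S)\ne f(S)]\le\varepsilon$ for every $S$. Suppose that every OR$^*$ bid that $\alpha$-approximates $f$ has size at least $Z$. Then $\alpha$-learning $\mathcal C$ has cost at least $\min\{Z,\ 1/(2\varepsilon)-1\}$.*

**Proof:** Consider a learner with cost $q<Z$. For each bid $h$ of size at most $q$, fix a bundle $x(h)$ on which $h$ fails to $\alpha$-approximate $f$. Let the oracle return $x(h)$ whenever it is a valid counterexample for the actual target.

Fix the learner's coins. Run the learner with membership queries answered by $f$ and equivalence queries answered by $x(h)$, until it halts or is about to exceed its budget. Collect the bundles it queried and the bundles $x(h)$ for its hypotheses and its output. There are at most $q+1$ of these, and they do not depend on $v$.

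If $v$ agrees with $f$ on all of them, the actual run is the same as this one, and it fails. The average success probability is thus at most $(q+1)\varepsilon$, and it must be at least $1/2$. $\square$

To bound $Z$ we force a bid to contain many large atoms, in the spirit of Nisan's bound for the majority valuation [16]. Call $T\subseteq S$ *balanced* if $|S|/3\le|T|\le2|S|/3$.

**Lemma 2** *Let $h$ be an OR$^*$ bid, let $|S|\ge2$, and consider the inequality*
$$h(T)+h(S\setminus T)<h(S).\tag{1}$$
*(a) If (1) holds for all nonempty $T\subsetneq S$, then $S$ is the bundle of an atom of $h$.*

*(b) If (1) holds for all balanced $T$, then $S$ contains the bundle of an atom with more than $2|S|/3$ goods.*

**Proof:** Partition $S$ into the bundles of an optimal packing and a singleton for each unused good. If $T$ is a union of parts, the packing splits into a packing in $T$ and one in $S\setminus T$, so (1) fails.

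In case (a) there is therefore only one part. In case (b), suppose that every part has at most $2|S|/3$ goods. A part with at least $|S|/3$ goods is balanced. If there is none, adding parts until the total first reaches $|S|/3$ gives a balanced union. Both possibilities contradict (1), so some part has more than $2|S|/3$ goods.

In either case the part we have found is not a singleton, so it comes from an atom. $\square$

## 4 Applications

Some constructions below use particular values of $m$. The asymptotic bounds extend to all large $m$ by adding worthless goods. We write $[k]=\{1,\dots,k\}$, and $\log$ is to base 2.

### 4.1 OR Representations

**Theorem 1** *Exactly learning OR bids of size at most $m$ with OR$^*$ hypotheses has cost $2^{\Omega(\sqrt{m\log m})}$.*

**Proof:** Let $k\ge4$ and $\lambda=\lceil4\log k\rceil$. Take the multigraph on $[k]$ with $\lambda$ parallel edges between each pair of vertices. Every vertex has degree $\ell=\lambda(k-1)$. Create two goods for each edge, and $k$ goods called *keys* for each vertex. Thus $m=k\ell+k^2=\Theta(k^2\log k)$.

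Independently for each edge, assign its two goods to its two endpoints by a uniformly random bijection. Let $C_j$ be the set of $\ell$ goods assigned to vertex $j$. The target $v$ is the OR bid with the following atoms:

- for each edge, its two goods, with weight $2k$;
- for each vertex $j$ and each key $z$ of $j$, the *star* $C_j\cup\{z\}$, with weight $k\ell+1$.

Its size is $k\ell/2+k^2\le m$.

Let $e(S)$ count the edges with both goods in $S$. Call $S$ *full* if it contains all edge goods and at least one key of every vertex. Define
$$f(S)=\begin{cases}2k\,e(S)+k&\text{if $S$ is full,}\\ 2k\,e(S)&\text{otherwise.}\end{cases}$$

We first compare $v$ with $f$ on a fixed $S$. A packing uses at most one star per vertex. Let $J$ be the set of vertices whose stars it uses. Let $I$ count the edges inside $J$, let $D$ count the edges leaving $J$, and let $x$ count those edges leaving $J$ that have exactly one good in $S$. These numbers depend only on $S$ and $J$, and $|J|\ell=2I+D$.

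If the stars fit in $S$, they block exactly $I+D-x$ of the $e(S)$ available edge atoms. The best packing with this $J$ therefore has weight
$$|J|(k\ell+1)+2k\big(e(S)-I-D+x\big)=2k\,e(S)+|J|+k(2x-D).\tag{2}$$

The choice $J=\emptyset$ is always available, and $J=[k]$ is available exactly when $S$ is full. The best of these choices gives $f(S)$.

For any other $J$ we have $|J|<k$, so (2) exceeds $2k\,e(S)$ only if $2x\ge D\ge\lambda(k-1)$. For the stars to fit, each of the $x$ edges must assign its one good in $S$ to its endpoint in $J$. This has probability $2^{-x}$. A union bound over $J$ gives
$$\Pr[v(S)\neq f(S)]\le2^k\,2^{-\lambda(k-1)/2}\le2^kk^{-2(k-1)}\le k^{-k}.$$

Next let $S$ be one of the $k^k$ minimal full bundles. For nonempty $T\subsetneq S$, neither $T$ nor $S\setminus T$ is full, and $e(T)+e(S\setminus T)\le e(S)$. So $f$ satisfies (1). By Lemma 2(a), every OR$^*$ bid for $f$ has at least $k^k$ atoms.

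Lemma 1 now gives cost at least $k^k/2-1$, and $k\log k=\Theta(\sqrt{m\log m})$. $\square$

The exponent is correct to within a factor of $O(\sqrt{\log m})$.

**Theorem 2** *Given $t\ge2$, OR bids of size at most $t$ can be exactly learned by a deterministic algorithm with OR hypotheses at cost $2^{O(\sqrt{m\log m\log t})}$.*

**Proof:** Let $\ell=\lceil\sqrt{m\log t/\log m}\,\rceil$, and call a nonempty bundle *small* if it has at most $\ell$ goods. Query all small bundles and make each an atom of the hypothesis $h$. Every atom of $h$ will have the true value of its bundle as its weight. OR valuations are superadditive on disjoint bundles, so $h\le v$ throughout.

Given a counterexample $S$, repeatedly look for a small $A\subseteq S$ with $v(S)=v(A)+v(S\setminus A)$, and replace $S$ by $S\setminus A$. The result is still a counterexample, because
$$h(S\setminus A)\le h(S)-v(A)<v(S\setminus A).$$
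When no such $A$ remains, add the atom $(S,v(S))$ to $h$.

At that point an optimal packing of the target in $S$ has no unused good and no small atom, since by superadditivity either would supply an $A$. So $S$ is a union of at most $m/\ell$ atoms of the target. There are at most $(t+1)^{m/\ell}$ such unions, and none is added twice. The initialization and each counterexample take $m^{O(\ell)}$ queries, so the cost is $m^{O(\ell)}(t+1)^{m/\ell}$. $\square$

### 4.2 OR$^*$ Representations

In an OR bid, small atoms can be found and removed one at a time. With arbitrary conflicts this fails. We now hide a partition into triples so that it affects only bundles that contain many of its triples and omit many others.

Let $N$ be a large multiple of 600, and put $k=N/3$ and $b=N/100$. Given a partition $P$ of $[N]$ into triples, call $U\subseteq[N]$ *closed in $P$* if it is a union of triples of $P$. The *defect* $\delta_P(U)$ is the number of elements of $U$ whose triple is not contained in $U$.

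If $P$ is uniformly random and $|U|=3j$, then by symmetry
$$\Pr[U\text{ is closed in }P]=\binom kj\Big/\binom{3k}{3j}\le\binom kj^{-2},\tag{3}$$
where we used $\binom{3k}{3j}\ge\binom kj^3$. Sets of other sizes are never closed.

**Lemma 3** *For large $N$ there are partitions $P_1,\dots,P_N$ into triples with the following property. There is no balanced $U\subseteq[N]$ and no pair $i\ne j$ with $\delta_{P_i}(U)\le b$ and $\delta_{P_j}([N]\setminus U)\le b$.*

**Proof:** Choose the partitions independently and uniformly. Fix $i\neq j$ and condition on $P_i$.

Suppose that $U$ violates the property. Removing at most $b$ elements from $U$ gives a set $U'$ closed in $P_i$. Adding at most $b$ elements to $U$ gives a set $U''$ closed in $P_j$. In particular $N/4\le|U''|\le3N/4$.

Write $H$ for binary entropy. There are $2^k$ choices of $U'$, and $|U''\setminus U'|\le2b=0.02N$. So the number of candidates for $U''$ is at most $2^{k+H(0.02)N}\le2^{1.43k}$. By (3), each is closed in $P_j$ with probability at most
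$$\binom k{k/4}^{-2}\le(k+1)^22^{-2H(1/4)k}\le(k+1)^22^{-1.62k}.$$
Summing over $i$ and $j$, the probability of a violation is at most $N^2(k+1)^22^{-0.19k}<1$. $\square$

**Theorem 3** *There is a class of OR$^*$ bids of size $O(m^3)$, with at most three goods per atom and integer weights $O(m)$, for which exact learning with OR$^*$ hypotheses has cost $2^{\Omega(m)}$. For large multiples $m$ of 1200 the cost is at least $2^{m/80-1}-1$. The bids in the class can be evaluated in polynomial time.*

**Proof:** Let $M=[N]\times\{0,1\}$, so that $m=2N$. We say that the good $(i,c)$ is at *position* $i$. A *copy* of $Q\subseteq[N]$ is a bundle consisting of one good from each position in $Q$.

Fix partitions as in Lemma 3, and let $R$ be a further, uniformly random partition into triples. The target $v$ is the maximum of the following bids. Within each of them, atoms that share a position conflict.

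- The bid $g_0$ has an atom of weight $N-1$ for every single good.
- For $i\in[N]$, the bid $g_i$ has an atom of weight $3N$ for every copy of every triple of $P_i$ that avoids $i$. It also has $b$ *tokens*. For each token and each good not at position $i$, it has a single-good atom of weight $N$. Atoms with the same token conflict.
- The bid $g_R$ has an atom of weight $3N$ for every copy of every triple of $R$.

The total size is $O(N^3)$.

Call $U\subseteq[N]$ *covered* if $\delta_{P_i}(U)\le b$ for some $i\notin U$. For a bundle $S$, let $U$ be the set of positions it meets.

In $g_1,\dots,g_N$ and $g_R$, a packing earns $N$ for each position it uses. Some $g_i$ with $i\in[N]$ can use all of $U$ exactly when $U$ is covered, and $g_R$ can do so exactly when $U$ is closed in $R$. A packing that omits a position of $U$ earns at most $N(|U|-1)\le(N-1)|U|=g_0(S)$. Hence
$$v(S)=\begin{cases}N|U|&\text{if $U$ is covered or closed in $R$,}\\(N-1)|U|&\text{otherwise.}\end{cases}$$
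This can be evaluated in polynomial time. Define
$$f(S)=\begin{cases}N|U|&\text{if $U$ is covered or $U=[N]$,}\\(N-1)|U|&\text{otherwise.}\end{cases}$$

If $v(S)\ne f(S)$, then $U$ is closed in $R$, is not covered, and is not $[N]$. Every set with at most $b$ elements is covered. So is every set that omits between 1 and $b/2$ positions, since each omitted position adds at most 2 to the defect. Therefore $|U|=3j$ with $\min\{j,k-j\}\ge b/6=k/200$. By (3) and $k=m/6$,
$$\Pr[v(S)\ne f(S)]\le\binom k{k/200}^{-2}\le200^{-k/100}\le2^{-m/80}.$$

Now let $S$ be one of the $2^N$ copies of $[N]$, so that $f(S)=N^2$. Let $T\subseteq S$ be balanced, with position set $U$. Suppose that $U$ is covered by way of $i$, and $[N]\setminus U$ by way of $j$. Then $i\notin U$ and $j\in U$, so $i\ne j$, contradicting Lemma 3. At least one side is thus not covered, and $f(T)+f(S\setminus T)<N^2$.

By Lemma 2(b), any OR$^*$ bid for $f$ has an atom inside $S$ with more than $2N/3$ goods. One such atom lies in fewer than $2^{N/3}$ copies of $[N]$. The bid therefore has at least $2^{2N/3}=2^{m/3}$ atoms. Lemma 1 completes the proof. $\square$

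Any OR$^*$ bid can be learned at cost $2^m$ by querying every bundle and returning an XOR bid. The cost for this class is thus $2^{\Theta(m)}$.

### 4.3 Approximate Representations

In both constructions so far, inequality (1) holds by a small margin. To obtain a large margin we stack many hidden bids, each concealed by slightly less valuable ones.

**Theorem 4** *For every constant $\alpha\ge1$, the cost of $\alpha$-learning OR$^*$ bids of size $O(m^6)$ with OR$^*$ hypotheses is $m^{\Omega(\log\log m)}$. The implied constants depend on $\alpha$.*

**Proof:** Fix an integer $A>6\alpha$ and let $m$ be large. Put
$$d_0=\lceil\sqrt m\,\rceil,\qquad L=\Big\lfloor\frac{\ln m}{6(A+1)\ln^2A}\Big\rfloor,\qquad\gamma=\frac1{2L(A+1)\ln A},\qquad\varphi(x)=(d_0/x)^\gamma.$$
Since $\gamma\ge3\ln A/\ln m$ and $m/(4d_0)\ge m^{1/3}$, we have $\varphi(m/4)\le1/A$. Let $f(\emptyset)=0$. For nonempty $S$ with $x=|M\setminus S|$, let
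$$f(S)=\max\big\{3/A,\ \varphi(\max\{x,d_0\})\big\}.$$

*The hidden bids.* For each integer $d\in[d_0,m/4]$, put $k=Ad$ and $K=k+d$. Assign the goods independently and uniformly to $k$ blocks. Write the blocks along a line, with a separator after each, so that the line has $m+k$ cells.

A *plan* marks all separators and exactly $d$ goods. Each of its $K$ marks ends a *piece*, which is the possibly empty set of goods since the preceding mark or the start of the line. Let $c_d(S)$ be the largest number of pieces of a single plan that are contained in $S$.

We construct an OR$^*$ bid $u_d$ of size $O(m^5)$ such that
$$u_d\le c_d,\qquad\text{and}\qquad u_d(S)=K\ \text{ whenever }|M\setminus S|\le d.\tag{4}$$

Form a directed acyclic multigraph whose nodes $(p,s)$ record that $p$ cells have been read and $s$ of them marked. An arc from $(p,s)$ to $(p',s')$ is a way of marking $s'-s$ of the cells $p+1,\dots,p'$. It must mark cell $p'$ and all separators in this range, and its unmarked cells must form one nonempty interval. Keep only arcs that lie on a path from $(0,0)$ to $(m+k,K)$.

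Each of the $O(m^5)$ arcs becomes an atom, with its interval as bundle and $s'-s$ as weight. Two atoms conflict unless they lie on a common such path.

Every such path gives a plan. Conversely, a plan gives a path: cut the line after the mark that ends each nonempty piece, except the last such piece. Using a plan that marks all missing goods proves $u_d(S)\ge K$ when $|M\setminus S|\le d$.

For the inequality in (4), order the arcs of a packing along the line. Each is reachable from the one before, so all lie on one path. An arc of weight $w$ accounts for $w$ pieces of the resulting plan, of which one is its bundle and the rest are empty. Hence $u_d\le c_d\le K$, proving (4).

The target $v$ is the maximum of the bids $(\varphi(d)/K)\,u_d$ and the XOR bid that gives each single good weight $3/A$. Its size is $O(m^6)$. By (4) and $\varphi(m/4)\le1/A$, we have $v\ge f$.

*Agreement with $f$.* Fix a nonempty $S$ that misses $x$ goods. A level $d\ge x$ contributes at most $\varphi(d)\le f(S)$. There are two cases for a level $d<x$.

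Suppose that $x<A^2d$. Fix $y=\min\{x,2d\}$ of the missing goods. The probability that some block receives at least $L$ of them is at most $k\binom{2d}Lk^{-L}\le k/L!$. Otherwise every plan leaves at least $y-d$ of them unmarked, and these lie in at least $(y-d)/L$ pieces. Then
$$\frac{c_d(S)}K\le1-\frac{y-d}{LK}=1-2\gamma\ln A\cdot\frac{y-d}d\le1-\gamma\ln\frac xd\le\frac{\varphi(x)}{\varphi(d)}.$$
For the second inequality, use $\ln(x/d)\le(x-d)/d$ when $x\le2d$, and $\ln(x/d)\le2\ln A$ when $x>2d$. So this level contributes at most $\varphi(x)\le f(S)$.

Suppose instead that $x\ge A^2d$. The probability that some $d$ blocks contain no missing good is at most $2^k(1-1/A)^x\le(2/e)^{Ad}\le e^{-d}$. Otherwise fewer than $d$ whole blocks lie in $S$. In any plan, the blocks containing a marked good yield at most $2d$ pieces, and all other pieces are whole blocks. So $c_d(S)\le3d$, and this level contributes less than $3/A$.

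Summing over the levels and using $L=\Theta(\log m)$,
$$\Pr[v(S)\ne f(S)]\le m\big(Am/L!+e^{-\sqrt m}\big)=m^{-\Omega(\log\log m)}.$$

*Size of an approximation.* Let $h$ be an OR$^*$ bid that $\alpha$-approximates $f$, and let $S$ miss exactly $d_0$ goods. Then $h(S)\ge1/\alpha>6/A$. Each side of a balanced split of $S$ misses at least $m/3$ goods, so its $h$-value is at most $3/A$.

By Lemma 2(b), $S$ contains an atom with at least $m/2$ goods. One such atom lies in at most a $2^{-d_0}$ fraction of these bundles $S$. Hence $h$ has size at least $2^{\sqrt m}$, and Lemma 1 applies. $\square$

## 5 From OR$^*$ Prices to Preference Elicitation

An equivalence query tests the target against a single small bid. Demand queries test only an inequality, but their answers can be combined: if $v\le p_1,\dots,v\le p_r$, then $v\le\min_jp_j$. We show that a minimum of a few small bids can express every function $f$ of the kind used above, and that this suffices for elicitation.

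Fix an agent and a guess $t$ for the size of its bid. We first reduce the real weights to finitely many cases.

A *skeleton* is a list of $t$ nonempty bundles with a conflict graph. There are at most $2^{mt+t(t-1)/2}$ skeletons. The hyperplanes $\langle c,w\rangle=0$, for nonzero $c\in\{-1,0,1\}^t$, divide the weight space $\mathbb R^t_+$ into at most $3^{t^2}$ closed cones, since $h$ hyperplanes in $\mathbb R^t$ create at most $(h+1)^t$ regions. A *type* $\tau$ is a skeleton together with a cone. Within a cone the order of all subset sums of the weights is fixed, up to ties. So for each type, the value of each bundle is a linear function of the weights.

The algorithm *records* some of the answers to its value queries. Let $W_\tau$ be the polyhedron of weights in the cone of $\tau$ that reproduce all recorded answers. The type is *live* if $W_\tau\ne\emptyset$. A live type has *mass* $2^{\dim W_\tau}$ and a *representative* $v_\tau$, which is the bid at a fixed vertex of $W_\tau$. Other types have mass zero.

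The total mass $\Phi$ is at most $2^{mt+3t^2}$, and it is at least 1 while any type is live. If $t$ is at least the size of the agent's bid, then some type always stays live, since we may pad the bid with atoms of weight zero.

**Lemma 4** *Suppose that an answer is recorded, and that the types whose representatives disagree with it hold a fraction $\beta$ of the mass. Then the new total mass is at most $(1-\beta/2)\Phi$.*

**Proof:** No mass increases. For a disagreeing type, the new linear equation fails at a point of $W_\tau$. So $W_\tau$ becomes empty or loses a dimension, and its mass at least halves. $\square$

Let $r=m+2$ and $\eta=1/(2r)$. A function $f$ is a *consensus* if, for every $S$, the types with $v_\tau(S)=f(S)$ hold at least a $1-\eta$ fraction of the mass.

**Lemma 5** *Every consensus has the form $f=\min\{p_1,\dots,p_r\}$, where each $p_j$ is an OR$^*$ bid of size at most $rt$.*

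**Proof:** Let each $p_j$ be the maximum of $r$ representatives, all $r^2$ of them drawn independently in proportion to mass. For a fixed $S$,
$$\Pr[p_j(S)<f(S)]\le\eta^r\qquad\text{and}\qquad\Pr[p_j(S)>f(S)]\le r\eta=1/2.$$
So $\min_jp_j(S)\ne f(S)$ has probability at most $r\eta^r+2^{-r}\le2^{1-r}$. The sum over all $2^m$ bundles is at most $1/2$, so some draw succeeds. $\square$

The auctioneer can find these bids by exhaustive search, without any queries. The algorithm appears in Figure 1.

> Each agent starts *uncertified*, with guess $t=1$ and no recorded answers.
>
> 1. While some agent $i$ is uncertified, perform the first step below that applies to it.
>    - (a) If no type is live, double $t$.
>    - (b) If there is no consensus, choose a bundle on which no value is shared by a $1-\eta$ fraction of the mass. Query its value and record the answer.
>    - (c) Write the consensus as $f=\min_jp_j$ and ask the demand queries $(p_j,\emptyset)$. If some reply is a bundle, query the value of one such bundle and record the answer. If all replies are YES, set $\tilde v_i=f$ and certify $i$.
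> 2. Compute an allocation that is optimal for $\tilde v_1,\dots,\tilde v_n$, and likewise for each of the $n$ economies with one agent removed. Ask each agent for its values for the bundles it receives in these allocations.
> 3. If every answer agrees with the corresponding $\tilde v_i$, halt. Otherwise record one disagreeing answer, uncertify the agent who gave it, and return to step 1.
>
> Figure 1: Eliciting OR$^*$ bids with OR$^*$ prices.

**Theorem 5** *Let the agents have OR$^*$ valuations of unknown sizes $t_1,\dots,t_n\ge1$, and put $s_i=t_i(m+t_i)$. The algorithm in Figure 1 deterministically finds an optimal allocation in the full economy and in each economy with one agent removed. It asks agent $i$ at most $O(ms_i)$ demand queries, whose prices are OR$^*$ bids of size $O(mt_i)$. It asks $O\big((m+n^2)\sum_is_i\big)$ value queries in total.*

**Proof:** A certified agent satisfies $v_i\le\tilde v_i$ everywhere. At halting, each allocation from step 2 maximizes the sum of these upper bounds over its economy, and the bounds are exact on its bundles. It is therefore optimal for the true valuations.

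To count queries, fix an agent and a guess $t$, and let $s=mt+3t^2$. By Lemma 4, step 1(b) multiplies $\Phi$ by at most $1-\eta/2$. It therefore occurs $O(ms)$ times.

Every answer recorded in step 1(c) or step 3 differs from the current consensus. In step 1(c) this holds because $v_i(S)>p_j(S)\ge f(S)$. In step 3 it holds because the agent's record has not changed since it was certified. Each such answer multiplies $\Phi$ by at most $3/4$, so there are $O(s)$ of them.

Every execution of step 1(c) ends with such an answer or with a certification. Every certification but the last is followed by such an answer. So step 1(c) runs $O(s)$ times, with $r$ demand queries each time.

The guess for agent $i$ stays below $2t_i$, so the values of $s$ over all its guesses sum to $O(s_i)$. Finally, step 2 runs $O(\sum_is_i)$ times and makes $n^2$ value queries each time. $\square$

The communication is polynomial when a real number counts as one unit. For integer weights it is polynomial in bits as well, with the lengths of the weights included in the input size. Indeed, a vertex of $W_\tau$ solves $t$ equations with coefficients in $\{-1,0,1\}$ whose right-hand sides are zero or recorded values, so Cramer's rule bounds its length. Thus OR$^*$ is efficiently elicitable in the sense of [14].

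The same proof shows why the lower bounds must restrict the hypothesis language. If a minimum of OR$^*$ bids were an allowed hypothesis, step 1(c) could submit $f$ as an equivalence query and record the value of the counterexample. Step 1 would then learn the target with polynomially many queries of polynomial size.

## 6 Incentives

At halting, the functions $\tilde v_i$ are universal competitive equilibrium prices in the sense of [14]. Each of the $n+1$ allocations maximizes revenue in its economy. Each agent has utility zero on its bundles in these allocations, and at most zero elsewhere.

Let $(S_1,\dots,S_n)$ be the allocation in the full economy, and let $V_{-j}$ be the value of the allocation found without agent $j$. We charge agent $j$ the Vickrey payment
$$V_{-j}-\sum_{i\ne j}\tilde v_i(S_i),$$
which requires no further queries.

To make the algorithm halt on arbitrary answers, remove an agent if its value answer in step 1(c) contradicts its demand reply, or if it has no live type at a guess $t\ge2^m$. A removed agent receives and pays nothing. A truthful agent is never removed, because every OR$^*$ valuation has an XOR representation of size below $2^m$.

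Suppose that all agents other than $j$ are truthful. The optimality argument for the economy without $j$ uses only their answers. So $V_{-j}$ is their true optimum whatever $j$ does. If $j$ is removed, its utility is zero. Otherwise its utility is $\sum_iv_i(S_i)-V_{-j}$, which truthful answers maximize and make nonnegative. By this standard Vickrey argument, truthful answering is an ex-post Nash equilibrium.

## 7 Conclusions and Future Work

We have shown that no efficient learner with OR$^*$ hypotheses exists for OR$^*$ bids, or even for OR bids. For OR$^*$ the cost is exponential in the number of goods, and it stays superpolynomial under any constant approximation factor. Yet OR$^*$ prices are enough to elicit the Vickrey outcome with polynomial communication. The difference is that an auctioneer can assemble an upper bound from several small price functions, whereas a learner must describe the valuation by one.

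Several questions remain. For OR bids of linear size there is a gap of $\sqrt{\log m}$ between our exponents. We do not know whether constant-factor learning of OR$^*$ bids is possible at quasi-polynomial cost. Finally, the auctioneer in Figure 1 searches over exponentially many types, and it would be useful to know how much of this search can be replaced by calls to a winner determination solver.

## References

[1] Dana Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[3] Marta Arias, Aaron Feigelson, Roni Khardon, and Rocco A. Servedio. Polynomial certificates for propositional classes. *Information and Computation*, 204(5):816–834, 2006.

[4] Maria-Florina Balcan, Florin Constantin, Satoru Iwata, and Lei Wang. Learning valuation functions. In *Proc. COLT*, 2012. arXiv:1108.5669.

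[5] Avrim Blum, Jeffrey Jackson, Tuomas Sandholm, and Martin Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

[6] Liad Blumrosen and Noam Nisan. On the computational power of demand queries. *SIAM Journal on Computing*, 39(4), 2009.

[7] Nader H. Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

[8] Yuzo Fujishima, Kevin Leyton-Brown, and Yoav Shoham. Taming the computational complexity of combinatorial auctions: Optimal and approximate approaches. In *Proc. IJCAI*, pages 548–553, 1999.

[9] Michel X. Goemans, Nicholas J. A. Harvey, Satoru Iwata, and Vahab Mirrokni. Approximating submodular functions everywhere. In *Proc. SODA*, 2009.

[10] Tibor Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

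[11] Lisa Hellerstein, Devorah Kletenik, Linda Sellie, and Rocco A. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. COLT*, 2012. arXiv:1111.1124.

[12] Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[13] Sébastien Lahaie, Florin Constantin, and David C. Parkes. More on the power of demand queries in combinatorial auctions: Learning atomic languages and handling incentives. In *Proc. IJCAI*, pages 959–964, 2005.

[14] Sébastien M. Lahaie and David C. Parkes. Applying learning algorithms to preference elicitation in the generalized Vickrey auction. Manuscript, Harvard University, August 2004.

[15] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[16] Noam Nisan. Bidding and allocation in combinatorial auctions. In *Proc. ACM Conference on Electronic Commerce*, pages 1–12, 2000.
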